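\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\AAA}{{\mathsf{A}}}
\newcommand{\BB}{{\mathsf{B}}}
\newcommand{\CC}{{\mathsf{C}}}
\newcommand{\II}{{\mathsf{I}}}
\newcommand{\RR}{{\mathcal{R}}}
\newcommand{\MM}{{\mathcal{M}}}
\newcommand{\Rd}{{\mathbb{R}^d}}
\newcommand{\cl}{\overline{\Sigma}}
\DeclareMathOperator{\supp}{supp}

\title{A sharp threshold for convex recovery of point sources and sinks from boundary data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Weighted sparsity regularization can recover a single point source in an elliptic PDE from boundary data. Elvetun, Nielsen and Sudheer showed that it suffices to weight each candidate source by the norm of its image under $\BB\AAA$, where $\AAA$ is the forward operator and $\BB$ is almost arbitrary. We determine how many sources and sinks can be recovered by any convex method when their positions and strengths are unrestricted.

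Consider a second order elliptic equation with smooth coefficients in dimension $d\geq2$. We prove that some convex, weak* lower semicontinuous regularizer recovers every configuration of at most $p$ sources and $q$ sinks if and only if $pq=0$ \emph{or} $\max\{p,q\}\leq d$. In these cases the same weighting, applied to whole configurations, succeeds for every injective $\BB$, although the resulting norm may be expensive to evaluate. For $-\Delta+\epsilon$ with constant $\epsilon\neq0$, some $\ell^1$-norm with a continuous weight succeeds if and only if $pq=0$ \emph{and} $\max\{p,q\}\leq d$.

For current dipoles in a smooth conductor, the corresponding limit of convex regularization is two dipoles with EEG data and three with combined EEG and MEG data. For the planar screened Poisson equation with full boundary data, we also find the exact rate at which norms must degenerate beyond the threshold as the separation of the sources decreases.
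\end{abstract}

\section{Introduction}

Consider the equation
\begin{equation}\label{eq:ip}
    \AAA\mu=y,
\end{equation}
where $\mu$ is the source term of an elliptic PDE in a domain $\Omega\subset\Rd$ and $y$ is the boundary trace of the solution. The operator $\AAA$ has an infinite-dimensional null space. Finite collections of point sources and sinks are nevertheless determined by their data, and for the Laplacian they can be computed algebraically \cite{EH00}. In practice one usually selects a solution by minimizing a convex functional:
\begin{equation}\label{eq:bp}
    \min_\nu \RR(\nu)\quad\textnormal{subject to}\quad \AAA\nu=\AAA\mu .
\end{equation}
The standard choices of $\RR$ move sources toward the boundary. The design of functionals which provably avoid this depth bias was put forward as a challenge in \cite{BDM13}.

Elvetun and Nielsen addressed it with weighted $\ell^1$-norms \cite{EN23,EN24}. Together with Sudheer \cite{ENS25}, they proved that the weights $\|\BB\AAA\mathbf e_i\|_2$ recover every single source $\mathbf e_i$, for any operator $\BB$ which keeps the images non-parallel. Their results for several sources require that certain images of the true sources have disjoint supports or are almost parallel, and they ask how the weighting should be adapted to $\AAA$. The results for EEG dipoles in \cite{ENS25b} are of the same kind.

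Most other recovery theorems for point sources concern the total variation norm. For Fourier data it recovers positive sources without separation \cite{CG12} and signed sources with separation \cite{CF14}, and some separation is needed in the signed case \cite{DP15}. More general operators are treated under correlation decay or non-degeneracy assumptions in \cite{BLPF19,PP19}, and sources in divergence form in \cite{BVHNS18,BHV26}. A failure of this one norm does not exclude other convex methods. For example, the nuclear norm solves certain Hankel completion problems without a separation condition \cite{UC16}. General convex regularizers are compared in \cite{TGV21}, in finite dimensions and by criteria which do not depend on the forward operator.

This leads to the question studied here. Suppose that $\RR$ may be any convex, weak* lower semicontinuous functional, designed with full knowledge of $\AAA$. For which $p$ and $q$ can \eqref{eq:bp} recover \emph{all} configurations of at most $p$ sources and $q$ sinks, with arbitrary strengths and arbitrary positions in a given interior region? For equations with smooth coefficients and $d\ge2$, our main result is that this is possible precisely when
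\begin{equation*}
    pq=0\quad\textnormal{or}\quad\max\{p,q\}\leq d .
\end{equation*}
In three dimensions, for instance, one norm recovers every configuration of three sources and three sinks, however close they are. No such functional recovers every configuration of four sources and one sink. Moreover, the weighting principle of \cite{ENS25}, applied to configurations, succeeds for all the pairs $(p,q)$ for which any convex regularizer does. We are not aware of an earlier result which determines this limit.

Section \ref{sec:weighting} defines the weighting and gives a motivating example. Section \ref{sec:analysis} contains the proof of the main result, its counterpart for weighted $\ell^1$-norms, and results on noise and on finitely many measurements. In Section \ref{sec:applications} we treat EEG and MEG, and we quantify the obstruction for separated sources in a planar model problem. Four of the proofs are placed in appendices.

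\section{Weighting and motivation}\label{sec:weighting}

Let $\Omega\subset\Rd$, $d\geq2$, be a bounded connected Lipschitz domain, and let $\Gamma\subset\partial\Omega$ be non-empty and relatively open. The sources lie in $K=\overline D\subset\Omega$, where $D\neq\emptyset$ is open and $\Omega\setminus K$ is connected. The state $u$ of a distribution $f$ supported in $K$ solves
\begin{equation}\label{eq:pde}
\begin{split}
    Lu:=-\nabla\cdot(\sigma\nabla u)+\epsilon u&=f\quad\mbox{in }\Omega,\\
    \mathbf n\cdot\sigma\nabla u&=0\quad\mbox{on }\partial\Omega,
\end{split}
\end{equation}
and $\AAA f=u|_\Gamma\in Y=L^2(\Gamma)$. The real function $\epsilon$ and the symmetric positive definite matrix $\sigma$ are smooth on $\overline\Omega$, and we assume that $f=0$ implies $u=0$. We call $f$ \emph{silent} if $\AAA f=0$. For example, $Lv$ is silent whenever $\supp v\subset K$. We use two standard facts about $f$ supported in a compact set $E\subset K$:
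\begin{itemize}
\item \emph{Regularity.} For every $j$, both $\AAA f\in Y$ and $u|_{\Omega\setminus E}\in C^\infty(\Omega\setminus E)$ depend continuously on $f\in H^{-j}(\Rd)$.
\item \emph{Unique continuation} \cite{Aro57}. If $f$ is silent and $\Omega\setminus E$ is connected, then $\supp u\subset E$.
\end{itemize}

Let $\MM$ be the space of finite signed measures on $K$, with the total variation norm. A \emph{convex regularizer} is a convex and sequentially weak* lower semicontinuous functional $\RR:\MM\to(-\infty,\infty]$. It \emph{recovers} $\mu$ if $\RR(\mu)<\infty$ and $\mu$ is the only solution of \eqref{eq:bp} in $\MM$. It recovers a set if it recovers each member. We write $\Sigma_s$ for the linear combinations of at most $s$ Dirac measures in $K$, and $\Sigma_{p,q}$ for those with at most $p$ positive atoms (sources) and at most $q$ negative atoms (sinks).

Fix $s\geq 1$ and an integer $k>s+d/2$, and put
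\begin{equation*}
    X=\{f\in H^{-k}(\Rd):\supp f\subset K\}.
\end{equation*}
A \emph{model} is a set $\Sigma$, with $\Sigma_1\subset\Sigma\subset\Sigma_s$, which is closed under multiplication by real numbers. Its closure in $X$ is denoted by $\cl$. Let $\BB$ be a bounded linear operator from $Y$ to a real Hilbert space, and set $\CC=\BB\AAA$. We give each configuration $\mu\in\Sigma$ the weight $\|\CC\mu\|$ and define
\begin{equation}\label{def:R}
\begin{split}
    \mathcal U&=\overline{\operatorname{conv}}\,\{\mu\in\Sigma:\|\CC\mu\|=1\}\subset X,\\
    \RR_\Sigma(f)&=\inf\{t>0:f\in t\,\mathcal U\}.
\end{split}
\end{equation}
The non-parallelism assumption of \cite{ENS25} will be replaced by
\begin{equation}\label{eq:N}
    \tau\in\cl,\quad\mu\in\Sigma,\quad\CC\tau=\CC\mu\quad\Longrightarrow\quad\tau=\mu .
\end{equation}
The closure is essential here, since it contains the multipoles which form when sources and sinks collide.

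\subsubsection*{Remark}
For $\Sigma=\Sigma_1$ we get $\RR_\Sigma(\nu)=\int\|\CC\delta_x\|\,d|\nu|(x)$, the continuous version of the norm in \cite{ENS25}. In general, \eqref{def:R} is an atomic norm \cite{CRPW12}. It combines overlapping groups \cite{JOV09} with the standardization used in \cite{ST12,ENS25b}. On a mesh with $n$ nodes it involves up to $O(n^s)$ groups, and we make no claim about computational efficiency.

\subsubsection*{Motivating example}
Let $L=-\Delta+1$ in the plane. A source and a sink at distance $r$, with strengths $1/r$, converge to a dipole as $r\to0$. The dipole is visible at the boundary.

Next, put sources of strength $4/(3r^2)$ at the corners of an equilateral triangle with centre $z$ and circumradius $r$, and a sink of strength $4/r^2+1$ at $z$. This configuration is a finite difference stencil for $-L$. It converges to $-L\delta_z$, which is non-zero and silent, so \eqref{eq:N} fails. We will see that a convex regularizer cannot tolerate such stencils, because their averages converge to smooth silent sources. We will also see that no collision of two sources and two sinks, at any relative speeds, produces a silent multipole.

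\section{Analysis}\label{sec:analysis}

The assumptions of Section \ref{sec:weighting} hold throughout this section. The main result reads as follows.

\begin{theorem}\label{thm:main}
There exists a convex regularizer which recovers $\Sigma_{p,q}$ if and only if
\begin{equation*}
    pq=0\quad\textnormal{or}\quad\max\{p,q\}\leq d .
\end{equation*}
There exists one which recovers $\Sigma_s$ if and only if $s\leq d+1$. In all the affirmative cases one can use a norm of the form \eqref{def:R}, with any injective $\BB$.
\end{theorem}

We first prove sufficiency. The starting point is a compactness property which needs no bound on the strengths. Its proof uses interpolation in the spirit of Kergin \cite{Ker80}.

\begin{lemma}\label{lem:compact}
Subsets of $\Sigma_s$ which are bounded in $X$ are relatively compact in $X$.
\end{lemma}
\begin{proof}
Let $Q\supset K$ be a closed ball. For $x_1,\dots,x_s\in Q$ and $g\in C^{s-1}(Q)$, define recursively $\Pi_{x_1}g=g(x_1)$ and
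\begin{equation}\label{eq:Pi}
\begin{split}
    (\Pi_{x_1,\dots,x_s}g)(x)&=g(x_1)+\sum_{i=1}^d(x-x_1)_i\,(\Pi_{x_2,\dots,x_s}g_i)(x),\\
    g_i(x)&=\int_0^1\partial_ig(x_1+t(x-x_1))\,dt .
\end{split}
\end{equation}
By induction, this is a polynomial of degree less than $s$ which agrees with $g$ at the nodes, and its coefficients are bounded by $c\|g\|_{C^{s-1}(Q)}$ uniformly in the nodes. If $\mu$ is supported at the nodes, then
\begin{equation*}
    |\langle\mu,g\rangle|=|\langle\mu,\Pi_{x_1,\dots,x_s}g\rangle|\leq c'\|\mu\|_X\|g\|_{C^{s-1}(Q)} .
\end{equation*}
The set is therefore bounded in $C^{s-1}(Q)^*$. The restriction map from $H^k(\Rd)$ to $C^{s-1}(Q)$ is compact, and hence so is its adjoint.
\end{proof}

With this lemma, the triangle inequality argument of \cite[Theorem 3.1]{ENS25}, and its regularized version in \cite[Theorem 3.5]{ENS25b}, apply to configurations.

\begin{theorem}\label{thm:recovery}
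Let $\Sigma$ be a model and assume that \eqref{eq:N} holds. Then $\RR_\Sigma$ is a norm on $\MM$ and a convex regularizer. Furthermore, for every $\mu\in\Sigma$:
\begin{enumerate}[(i)]
\item $\mu$ is the only minimizer of $\RR_\Sigma(f)$ over all $f\in X$ with $\CC f=\CC\mu$. In particular, $\RR_\Sigma$ recovers $\mu$.
\item If $y=\AAA\mu$ and $0<\alpha<\|\CC\mu\|$, then the only solution of
\begin{equation}\label{eq:var}
    \min_{f\in X}\left\{\frac12\|\CC f-\BB y\|^2+\alpha\RR_\Sigma(f)\right\}
\end{equation}
is $\gamma_\alpha\mu$, where $\gamma_\alpha=1-\alpha/\|\CC\mu\|$.
\end{enumerate}
\end{theorem}
\begin{proof}
The set $\{\tau\in\cl:\|\tau\|_X=1\}$ is compact by Lemma \ref{lem:compact}, and $\CC$ has no zero on it, by \eqref{eq:N} with $\mu=0$. Hence there is a constant $\kappa$ such that
\begin{equation}\label{eq:kappa}
    \|\tau\|_X\leq\kappa\|\CC\tau\|,\quad\tau\in\cl .
\end{equation}
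It follows that $\mathcal A=\{\tau\in\cl:\|\CC\tau\|=1\}$ is compact. Its closed convex hull is $\mathcal U$, which is thus compact, symmetric, and equal to the set of barycentres of probability measures on $\mathcal A$. Consequently, $\RR_\Sigma$ has compact sublevel sets in $X$, and
\begin{equation}\label{eq:bounds}
    \RR_\Sigma(f)\geq\max\{\|\CC f\|,\kappa^{-1}\|f\|_X\},\qquad
    \RR_\Sigma(\tau)=\|\CC\tau\|\ \mbox{ for }\tau\in\cl .
\end{equation}
Weak* convergent sequences in $\MM$ converge in $X$, which gives the required lower semicontinuity. Approximating $\nu\in\MM$ by finitely supported measures of no larger norm, we find that
\begin{equation}\label{eq:upper}
    \RR_\Sigma(\nu)\leq\|\nu\|_\MM\max_{x\in K}\|\CC\delta_x\| .
\end{equation}
So $\RR_\Sigma$ is a norm on $\MM$.

(i) Suppose that $\CC f=\CC\mu$ and $\RR_\Sigma(f)\leq\RR_\Sigma(\mu)$. By \eqref{eq:bounds}, both values equal $t=\|\CC\mu\|$. If $t=0$, then $f=\mu=0$. Otherwise $f=t\int\tau\,d\pi(\tau)$ for a probability measure $\pi$ on $\mathcal A$. The unit vector $\CC\mu/t$ is then an average of the unit vectors $\CC\tau$. In a Hilbert space this forces $\CC\tau=\CC\mu/t$ for $\pi$-almost every $\tau$. By \eqref{eq:N}, $\tau=\mu/t$ almost everywhere, so $f=\mu$.

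(ii) The cost is at least $\frac12\|\CC f-\CC\mu\|^2+\alpha\|\CC f\|$, with equality for $f=\gamma_\alpha\mu$. This lower bound is minimal exactly when $\CC f=\gamma_\alpha\CC\mu$. Now apply (i) to $\gamma_\alpha\mu$.
\end{proof}

To verify \eqref{eq:N}, we need a way of counting sources and sinks which survives collisions. We borrow it from Hermite's method for counting real roots, see \cite{BPR06}. For a compactly supported distribution $\tau$, let $n_\pm(\tau)$ be the supremum of the dimensions of the spaces of real polynomials on which the quadratic form $g\mapsto\pm\langle\tau,g^2\rangle$ is positive definite. Then
\begin{equation}\label{eq:inertia}
    n_+(\tau)\leq p\quad\mbox{and}\quad n_-(\tau)\leq q\quad\mbox{for every limit $\tau$ of members of }\Sigma_{p,q}.
\end{equation}
Indeed, a space of dimension $p+1$ contains a non-zero polynomial which vanishes at any $p$ given points, and positive definiteness on a fixed finite-dimensional space is an open condition.

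\begin{lemma}\label{lem:signature}
Let $v\neq0$ be a distribution supported at a point $z\in K$, let $c\in\mathbb R$, and put $\tau=Lv+c\delta_z$. Then
\begin{enumerate}[(i)]
\item $\tau$ has order $m\geq2$. If $\ell(x)=e\cdot(x-z)$ with $e\in\Rd\setminus\{0\}$, then $\ell\tau$ and $\ell^2\tau$ are non-zero and have orders $m-1$ and $m-2$.
\item $\max\{n_+(\tau),n_-(\tau)\}\geq d+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
We take $z=0$ and write $x_1,\dots,x_d$ for the coordinate functions.

(i) The function $\hat\tau(\xi)=\langle\tau,\exp(\xi\cdot x)\rangle$ is a polynomial whose degree is the order of $\tau$. Multiplying $\tau$ by $\ell$ corresponds to applying $\partial_e$ to $\hat\tau$. If $P_v$ is the leading homogeneous part of $\hat v$, then that of $\hat\tau$ is
\begin{equation*}
    P(\xi)=-(\xi\cdot\sigma(0)\xi)\,P_v(\xi).
\end{equation*}
Choose a basis whose first vector is $e$. Since $e\cdot\sigma(0)e>0$, the polynomial $P$ has degree at least two in the first variable. Hence $\partial_e^2P\neq0$, and (i) follows.

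(ii) Assume first that $m=2$, so that $v=a\delta_0$ with $a\neq0$. After changing the sign of $\tau$ if necessary, $a<0$. Then $\langle\tau,(e\cdot x)^2\rangle=-2a\,e\cdot\sigma(0)e$, so the form is positive definite on the span of $x_1,\dots,x_d$. Let $g=1+M|x|^2$. The numbers $\langle\tau,gx_i\rangle$ do not depend on $M$, whereas
\begin{equation*}
    \langle\tau,g^2\rangle=\langle\tau,1\rangle+2M\langle\tau,|x|^2\rangle\to\infty\quad\mbox{as }M\to\infty .
\end{equation*}
For large $M$ the form is thus positive definite on the span of $g,x_1,\dots,x_d$.

Now let $m\geq3$, put $x_0=1$, and let $\mathcal I$ be the span of the monomials of degree at least $m-1$. By (i), every non-trivial linear combination of $x_0\tau,\dots,x_d\tau$ has order $m$ or $m-1$, and therefore does not vanish on $\mathcal I$. Hence there are $g_0,\dots,g_d\in\mathcal I$ with $\langle\tau,x_ig_j\rangle=\delta_{ij}$. Moreover, $\langle\tau,g_ig_j\rangle=0$ because $2m-2>m$. It follows that
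\begin{equation*}
    \langle\tau,(x_i+Mg_i)(x_j+Mg_j)\rangle=\langle\tau,x_ix_j\rangle+2M\delta_{ij},\quad0\leq i,j\leq d,
\end{equation*}
and this matrix is positive definite for large $M$.
\end{proof}

The lemma is local, so only the number of sources and sinks in each small ball needs to be restricted.

\begin{theorem}\label{thm:local}
Let $s\geq1$ and $\rho>0$. Let $\Sigma$ consist of those $\mu\in\Sigma_s$ for which every open ball of radius $\rho$ contains either atoms of one sign only, or at most $d$ atoms of each sign. Then \eqref{eq:N} holds for every injective $\BB$, and $\RR_\Sigma$ recovers $\Sigma$.
\end{theorem}
\begin{proof}
Let $\mu_n\in\Sigma$ converge to $\tau$, and suppose that $\AAA\tau=\AAA\mu$ with $\mu\in\Sigma$. After passing to a subsequence, the positions of the atoms of $\mu_n$ converge. Let $F$ be the finite set formed by their limits and the atoms of $\mu$. Then $\tau-\mu$ is silent and supported in $F$. Since $\Omega\setminus F$ is connected, $\tau-\mu=Lu$ with $\supp u\subset F$.

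Fix $z\in F$, and choose a smooth function $\chi$ which equals one near $z$ and zero near the other points of $F$. Then
\begin{equation*}
    \lim_{n\to\infty}\chi\mu_n=\chi\tau=L(\chi u)+\mu(\{z\})\delta_z .
\end{equation*}
For large $n$, the measure $\chi\mu_n$ consists of the atoms which converge to $z$, and they lie within distance $\rho$ of $z$. Along a further subsequence, one of two cases occurs. Either all these atoms have one fixed sign, and then $\chi\tau$ has order zero. Or $\chi\mu_n\in\Sigma_{d,d}$, and then $n_\pm(\chi\tau)\leq d$ by \eqref{eq:inertia}. In both cases Lemma \ref{lem:signature} shows that $\chi u=0$. Thus $u=0$ and $\tau=\mu$. The last claim follows from Theorem \ref{thm:recovery}.
\end{proof}

We turn to necessity. Competitors in \eqref{eq:bp} will be produced by a smooth version of balayage.

\begin{lemma}\label{lem:sweep}
Let $U\subset D$ be open, $E\subset U$ compact and $j\geq0$. There is a constant $c$ such that, for every $f\in H^{-j}(\Rd)$ supported in $E$, some $\nu\in C_c^\infty(U)$ satisfies
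\begin{equation*}
    \AAA\nu=\AAA f,\qquad\|\nu\|_\MM\leq c\|f\|_{H^{-j}} .
\end{equation*}
\end{lemma}
\begin{proof}
Let $u$ be the state of $f$, and fix $\chi\in C_c^\infty(U)$ which equals one near $E$. Put $\nu=f-L(\chi u)$. The subtracted term is silent, and $\nu$ is supported in $\supp\nabla\chi$. There $u$ and its derivatives are bounded by multiples of $\|f\|_{H^{-j}}$.
\end{proof}

Let $v_0,\dots,v_d$ be the vertices of a regular simplex inscribed in the unit sphere, so that $\sum v_j=0$ and $\sum v_jv_j^T=\frac{d+1}{d}\II$. Let $\beta$ be the vector with components $\beta_l=\sum_i\partial_i\sigma_{il}$. For $z\in D$, we generalize the triangle of Section \ref{sec:weighting} by setting
\begin{equation}\label{eq:stencil}
\begin{split}
    S_{z,r}&=\frac{2d}{(d+1)r^2}\sum_{j=0}^d\delta_{T_j(z,r)}-\left(\frac{2d}{r^2}+\epsilon(z)\right)\delta_z,\\
    T_j(z,r)&=z+r\sigma(z)^{1/2}v_j+\frac{r^2}{2d}\beta(z).
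\end{split}
\end{equation}
For small $r>0$, this measure belongs to $\Sigma_{d+1,1}$.

\begin{lemma}\label{lem:stencil}
Let $U\subset D$ be open and $\phi\in C_c^\infty(U)$. Then
\begin{enumerate}[(i)]
\item for $z\in\supp\phi$ and small $r$ there is $\nu_{z,r}\in C_c^\infty(U)$ with $\AAA\nu_{z,r}=\AAA S_{z,r}$ and $\|\nu_{z,r}\|_\MM\leq cr$, where $c$ is independent of $z$ and $r$;
\item the measures $f_r=\int S_{z,r}\,\phi(z)\,dz$ converge to $-L\phi$ in the norm of $\MM$ as $r\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Taylor's formula gives, uniformly for $z\in\supp\phi$,
\begin{equation}\label{eq:taylor}
    \langle S_{z,r},g\rangle=-(Lg)(z)+O(r\|g\|_{C^3}).
\end{equation}
Thus $\|S_{z,r}+L\delta_z\|_{H^{-j}}=O(r)$ for $j>3+d/2$. Since $L\delta_z$ is silent, (i) follows from Lemma \ref{lem:sweep}.

For small $|r|$, the maps $T_j(\cdot,r)$ are diffeomorphisms near $\supp\phi$. Hence $r^2f_r$ has a density $G(r,x)$ which is jointly smooth, also at $r=0$, and which is supported in a fixed compact set. By \eqref{eq:taylor}, $f_r\to-L\phi$ as distributions. This forces $G(0,\cdot)=\partial_rG(0,\cdot)=0$. Therefore $G(r,\cdot)/r^2$ converges uniformly, which proves (ii).
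\end{proof}

The next theorem says more than is needed for Theorem \ref{thm:main}. A convex regularizer which merely accepts all members of $\Sigma_{d+1,1}$ as minimizers cannot single out any source.

\begin{theorem}\label{thm:nogo}
Let $\RR$ be a convex regularizer. Assume that every $\mu\in\Sigma_{d+1,1}$ has $\RR(\mu)<\infty$ and is a solution, not necessarily unique, of \eqref{eq:bp}. Then every non-empty open subset of $D$ contains an open ball $U$ such that
\begin{equation}\label{eq:monotone}
    \RR(\nu-L\phi)\leq\RR(\nu)\quad\mbox{for all }\nu\in\MM\mbox{ and all }\phi\in C_c^\infty(U),\ \phi\geq0 .
\end{equation}
In particular, $\RR$ recovers no member of $\MM$.
\end{theorem}
\begin{proof}
The function $x\mapsto\max\{\RR(\delta_x),\RR(-\delta_x)\}$ is finite and lower semicontinuous. By Baire's theorem, it is bounded above by some $M$ on a ball $U$ in the given open set. A measure $\nu$ with compact support in $U$ and $\|\nu\|_\MM\leq1$ is a weak* limit of convex combinations of the measures $\pm\delta_x$, $x\in U$. Hence $\RR(\nu)\leq M$, and convexity improves this to
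\begin{equation}\label{eq:lip}
    \RR(\nu)\leq\RR(0)+(M-\RR(0))\|\nu\|_\MM .
\end{equation}

Let $0\leq\phi\in C_c^\infty(U)$, with $t=\int\phi>0$. Since $tS_{z,r}$ is a minimizer for its own data, Lemma \ref{lem:stencil}(i) and \eqref{eq:lip} yield
\begin{equation*}
    \RR(tS_{z,r})\leq\RR(t\nu_{z,r})\leq\RR(0)+c'r
\end{equation*}
for $z\in\supp\phi$ and small $r$. The measure $f_r$ is a weak* limit of Riemann sums which are convex combinations of the measures $tS_{z,r}$. Thus $\RR(f_r)\leq\RR(0)+c'r$, and Lemma \ref{lem:stencil}(ii) gives $\RR(-L\phi)\leq\RR(0)$. Applying this to $\phi/\theta$, $0<\theta<1$, we obtain
\begin{equation*}
    \RR((1-\theta)\nu-L\phi)\leq(1-\theta)\RR(\nu)+\theta\RR(0)
\end{equation*}
for every $\nu\in\MM$. Letting $\theta\to0$ proves \eqref{eq:monotone}. Finally, $L\phi$ is silent and non-zero when $\phi\neq0$, so no minimizer is unique.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
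If $pq=0$ or $\max\{p,q\}\leq d$, then $\Sigma_{p,q}$ is contained in one of the models of Theorem \ref{thm:local}. So is $\Sigma_{d+1}$. In all the remaining cases, the set to be recovered contains $\Sigma_{d+1,1}$ or $-\Sigma_{d+1,1}$. Theorem \ref{thm:nogo}, applied to $\RR$ or to $\nu\mapsto\RR(-\nu)$, then gives a contradiction.
\end{proof}

\subsubsection*{Remark}
The obstruction is caused by convexity. By unique continuation and Lemma \ref{lem:signature}(i), $\AAA$ is injective on finitely supported measures. The non-convex functional which counts the points of $\supp\nu$ therefore recovers all of them.

The proof of Theorem \ref{thm:nogo} uses large strengths. This is immaterial for norms and their powers, since recovery is then invariant under scaling. For other functionals it matters. If only the set $\{\mu\in\Sigma_s:\|\mu\|_\MM\leq1\}$ is to be recovered, let $\RR(\nu)$ be the least value of $\int\|\AAA\mu\|^2d\pi(\mu)$ over the probability measures $\pi$ on this set with barycentre $\nu$. By the strict form of Jensen's inequality, this functional recovers the set for every $s$.

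\medskip
We next determine how far one can get with weights attached to single points, i.e., with
\begin{equation*}
    \RR_w(\nu)=\int w\,d|\nu|,\qquad w\in C(K),\quad w>0 .
\end{equation*}
Here $w$ need not have the form $\|\BB\AAA\delta_x\|$. The word ``or'' in Theorem \ref{thm:main} turns into ``and''.

\begin{theorem}\label{thm:diagonal}
If some $\RR_w$ recovers $\Sigma_{p,q}$, then
\begin{equation*}
    pq=0\quad\textnormal{and}\quad\max\{p,q\}\leq d .
\end{equation*}
The converse holds when $L=-\Delta+\epsilon$ with constant $\epsilon\neq0$. In that case a single weight recovers every measure of one sign which is supported in some hyperplane.
\end{theorem}
\begin{proof}
As $x\to z\in D$, Lemma \ref{lem:sweep} provides measures with the same data as $\delta_x-\delta_z$ and with norms tending to zero. Since $\RR_w(\delta_x-\delta_z)\geq2\min w$, the set $\Sigma_{1,1}$ is not recovered.

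Suppose that $\Sigma_{d+1,0}$ is recovered. Split \eqref{eq:stencil} into its positive and negative parts, $S_{z,r}=S^+-S^-$. The measure $S^-+\nu_{z,r}$ has the same data as $S^+$, so $\int w\,dS_{z,r}\leq cr\max w$. By Lemma \ref{lem:stencil}(ii),
\begin{equation}\label{eq:super}
    \int w\,L\phi\,dx\geq0\quad\mbox{for }0\leq\phi\in C_c^\infty(D).
\end{equation}
Take a ball around $z\in D$, with closure in $D$, which is so small that the maximum principle holds for $L$. Let $G\geq0$ be its Dirichlet Green function with pole $z$, extended by zero. Then $G\in W^{1,1}$ and $LG=\delta_z-\lambda$, where $\lambda\geq0$ is a measure on the sphere. If $\phi_n$ are mollifications of $G$, then $L\phi_n\to LG$ weak* in $\MM$, by Friedrichs' commutator lemma. Thus \eqref{eq:super} gives $\RR_w(\lambda)\leq\RR_w(\delta_z)$. As $\AAA\lambda=\AAA\delta_z$, the source $\delta_z$ is not recovered. This contradiction, and the symmetry between the two signs, prove necessity.

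For the converse, let $0\neq\mu\geq0$ be supported in $\{\ell=0\}$, where $\ell$ is affine and $|\nabla\ell|=1$. Put $a=\sqrt{|\epsilon|}$, fix a unit vector $e$ and a number $M>\cosh(a\operatorname{diam}K)$, and define
\begin{align*}
    w&=M\cosh(a\,e\cdot x)-1,&h&=M\cosh(a\,e\cdot x)-\cosh(a\ell)&&\mbox{if }\epsilon>0,\\
    w&=1,&h&=\cos(a\ell)&&\mbox{if }\epsilon<0 .
\end{align*}
The weight does not depend on $\ell$. We have $Lh=0$, $|h|\leq w$ on $K$, and $h=w$ on $\supp\mu$. The set $Z=\{x\in K:|h(x)|=w(x)\}$ is the intersection of $K$ with a finite union of parallel hyperplanes.

If $\AAA\nu=\AAA\mu$, then $\nu-\mu=Lu$ with $\supp u\subset K$. Hence
\begin{equation*}
    \RR_w(\nu)\geq\langle\nu,h\rangle=\langle\mu,h\rangle=\RR_w(\mu),
\end{equation*}
and equality requires $\supp\nu\subset Z$. The set $\Omega\setminus Z$ is connected, because each point of $K\setminus Z$ is joined to $\Omega\setminus K$ by a segment parallel to the hyperplanes. In the case of equality, $u$ is therefore supported in the null set $Z$. Since $Lu$ is a measure, $u$ is locally integrable. Thus $u=0$ and $\nu=\mu$. Any $d$ points lie in a hyperplane, which completes the proof.
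\end{proof}

We close this section with two further properties of $\RR_\Sigma$. The first concerns noise. For $\mu\in\Sigma$, the uncertainty which remains when one knows that the source belongs to the model is measured by
\begin{equation*}
    \omega_\mu(\eta)=\sup\{\|\tau-\mu\|_X:\tau\in\cl,\ \|\CC\tau-\CC\mu\|\leq\eta\}.
\end{equation*}
After a rescaling, the solution of \eqref{eq:var} attains this accuracy up to a constant factor in the noise level.

\begin{theorem}\label{thm:noise}
Let $\Sigma$ be a model for which \eqref{eq:N} holds. Let $\mu\in\Sigma$, and assume that $\|\BB y-\CC\mu\|\leq\eta<\|\CC\mu\|/3$. Then \eqref{eq:var}, with $\alpha=\|\BB y\|/2$, has a solution. Every solution $f$ is non-zero and satisfies
\begin{equation*}
    \left\|\left(1+\frac{\alpha}{\RR_\Sigma(f)}\right)f-\mu\right\|_X\leq\omega_\mu(6\eta).
\end{equation*}
Moreover, $\omega_\mu(\eta)\to0$ as $\eta\to0$.
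\end{theorem}
\begin{proof}
See Appendix \ref{app:noise}.
\end{proof}

Secondly, $\BB$ may be random, as in the experiments of \cite{ENS25}, and its rank need only be proportional to the number of unknown parameters.

\begin{proposition}\label{prop:random}
Let $\Sigma$ be as in Theorem \ref{thm:local}, and let $N>2s(d+1)$. Let $b_1,\dots,b_N$ be independent samples from a centred Gaussian measure on $Y$ with injective covariance, and put $\BB y=((b_1,y),\dots,(b_N,y))$. Then \eqref{eq:N} holds with probability one.
\end{proposition}
\begin{proof}
See Appendix \ref{app:random}.
\end{proof}

\section{Applications}\label{sec:applications}

\subsection{Current dipoles in EEG and MEG}

Let $d=3$ and $\epsilon=0$, with $\Omega$, $\Gamma$, $K$ and the smooth conductivity $\sigma$ as before. The unknown is now an $\mathbb R^3$-valued current $J$ supported in $K$. The potential $u$ solves \eqref{eq:pde} with $f=-\nabla\cdot J$, and it is made unique by the condition $\int_\Gamma u=0$. The total current $J-\sigma\nabla u$, extended by zero, is divergence free. It generates the magnetic field
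\begin{equation*}
    H=\nabla\times V,\qquad V=\frac1{4\pi|x|}*(J-\sigma\nabla u).
\end{equation*}
The EEG data are $u|_\Gamma\in L^2(\Gamma)$. The MEG data are $H|_O\in L^2(O)^3$, where $O$ is a ball at positive distance from $\Omega$. A dipole is a measure $\mathbf m\delta_x$ with arbitrary $\mathbf m\in\mathbb R^3$ and $x\in K$. The definitions of Section \ref{sec:weighting} carry over to $\MM^3$ and $X^3$.

\begin{theorem}\label{thm:eeg}
Put $s_*=2$ for EEG data and $s_*=3$ for combined EEG and MEG data. There exists a convex regularizer on $\MM^3$ which recovers all sums of at most $s$ dipoles if and only if $s\leq s_*$.

More generally, let $s\ge1$ and $\rho>0$ be arbitrary, and let $\Sigma$ consist of the sums of at most $s$ dipoles with at most $s_*$ in each open ball of radius $\rho$. Then $\RR_\Sigma$ recovers $\Sigma$ for every injective $\BB$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:eeg}.
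\end{proof}

Three colliding dipoles can form a current loop, which EEG does not see and MEG does. Four can form the current $\sigma\nabla\delta_z$, which neither of them sees.

\subsection{Separated sources beyond the threshold}

On a mesh, sources cannot collide, and the obstruction takes the form of ill-conditioning. Let $\Sigma_s^\rho$ consist of those $\mu\in\Sigma_s$ whose atoms have mutual distances at least $\rho$. Define $\kappa(s,\rho)$ as the infimum of the numbers $\kappa$ for which some convex regularizer $\RR$ is a norm, recovers $\Sigma_s^\rho$, and satisfies
\begin{equation}\label{eq:condition}
    \|\nu\|_X\leq\RR(\nu)\leq\kappa\|\nu\|_\MM,\quad\nu\in\MM .
\end{equation}
This is a generous notion of condition number, since the lower bound is only required in a weak norm. For the screened Poisson problem used in \cite{ENS25}, each source beyond the third costs exactly one power of the separation.

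\begin{theorem}\label{thm:cost}
Let $d=2$, $\Gamma=\partial\Omega$ and $L=-\Delta+\epsilon$ with constant $\epsilon>0$. For every $s\geq3$ there are $c_1,c_2>0$ such that
\begin{equation*}
    c_1\rho^{3-s}\leq\kappa(s,\rho)\leq c_2\rho^{3-s}
\end{equation*}
for all small $\rho$. The upper bound is achieved by a multiple of \eqref{def:R}, with $\Sigma=\Sigma_s^\rho$ and $\BB=\II$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:cost}.
\end{proof}

\section{Summary}

We have determined which numbers of point sources and sinks, with unrestricted positions and strengths, a convex regularizer can recover from the boundary data of an elliptic equation with smooth coefficients. Any prescribed number of atoms of one sign can be recovered, and so can $d$ of each sign. With $d+1$ sources and one sink, the configurations include finite difference stencils for the PDE, and every convex regularizer fails. Below this threshold, weighting configurations by the norms of their images under $\BB\AAA$ succeeds for every injective $\BB$.

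Two questions remain open. The norm \eqref{def:R} may be costly to evaluate, and we do not know whether a substantially cheaper regularizer reaches the same threshold. We also do not know whether the converse part of Theorem \ref{thm:diagonal} holds for variable coefficients.

\appendix

\section{Proof of Theorem \ref{thm:noise}}\label{app:noise}
\begin{proof}
A solution $f$ exists because $\RR_\Sigma$ has compact sublevel sets. Put
\begin{equation*}
    b=\BB y,\quad t=\RR_\Sigma(f),\quad\zeta=\frac{b-\CC f}{\alpha},\quad w=\|\CC\mu\|,\quad e=\frac{\CC\mu}{w}.
\end{equation*}
The assumption on $\eta$ gives $0<\alpha\leq(w+\eta)/2<w-\eta$. Comparing the costs of $f$ and $0$ gives $\alpha t\leq\|b\|^2/2$, i.e., $t\leq2\alpha$. Comparing $f$ with $f+\theta\tau$, $\theta\downarrow0$, and with the multiples of $f$, we find that
\begin{equation}\label{eq:opt}
    (\zeta,\CC\tau)\leq1\ \mbox{ for all }\tau\in\mathcal A,\qquad(\zeta,\CC f)=t .
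\end{equation}
In particular, $(\zeta,e)\leq1$. If $f=0$, then $(\zeta,e)\geq(w-\eta)/\alpha>1$. Hence $f\neq0$ and $t>0$.

We have
\begin{equation*}
    b-\CC\mu=\alpha(\zeta-e)+\CC f-(w-\alpha)e .
\end{equation*}
Take the inner product with $\zeta-e$. Since $(\zeta-e,\CC f)\geq t-\|\CC f\|\geq0$ and $(\zeta-e,e)\leq0$, it follows that $\|\zeta-e\|\leq\eta/\alpha$.

Write $f=t\int\tau\,d\pi(\tau)$, where $\pi$ is a probability measure on $\mathcal A$. By \eqref{eq:opt}, $(\zeta,\CC\tau)=1$ for almost every $\tau$, and then
\begin{equation*}
    \|\CC\tau-\zeta\|^2=\|\zeta\|^2-1\leq\|\zeta-e\|^2\leq(\eta/\alpha)^2 .
\end{equation*}
For these $\tau$, the vector
\begin{equation*}
    (t+\alpha)\CC\tau-b=\alpha(\CC\tau-\zeta)+t\int(\CC\tau-\CC\tau')\,d\pi(\tau')
\end{equation*}
has norm at most $\eta+2t\eta/\alpha\leq5\eta$. Therefore $\|\CC((t+\alpha)\tau)-\CC\mu\|\leq6\eta$, and so $\|(t+\alpha)\tau-\mu\|_X\leq\omega_\mu(6\eta)$. Integration with respect to $\pi$ gives the estimate.

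Finally, let $\tau_n\in\cl$ and $\CC\tau_n\to\CC\mu$. The sequence is relatively compact by \eqref{eq:kappa} and Lemma \ref{lem:compact}, and all its limit points equal $\mu$ by \eqref{eq:N}. Hence $\omega_\mu(\eta)\to0$.
\end{proof}

\section{Proof of Proposition \ref{prop:random}}\label{app:random}
\begin{proof}
We bound the dimension of $\cl$ and then use a covering argument, as in \cite{SYC91}. Let $\mathcal P$ be the space of polynomials of degree less than $s$, and let $Q$ be the ball in the proof of Lemma \ref{lem:compact}. Let $\mathcal V\subset Q^s\times\mathcal P^*$ consist of the pairs $(\mathbf x,\lambda)$ for which $\lambda$ is a linear combination of the evaluations at $x_1,\dots,x_s$. This set is semialgebraic, of dimension at most $s(d+1)$. Its closure has the same dimension and is a finite union of smooth manifolds \cite[Chapter 2]{BCR98}.

By \eqref{eq:Pi}, the coefficients of $\Pi_{\mathbf x}g$ are Lipschitz in $\mathbf x$, with constant at most $c\|g\|_{C^s(Q)}$. Since $k>s+d/2$, the map $(\mathbf x,\lambda)\mapsto\lambda\circ\Pi_{\mathbf x}\in H^{-k}(\Rd)$ is locally Lipschitz. The image of $\overline{\mathcal V}$ contains $\cl$, because a convergent sequence in $\Sigma$ has convergent moments and, along a subsequence, convergent nodes.

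Let $\Lambda$ be the covariance, and put $n=2s(d+1)$. By the above, the set
\begin{equation*}
    \{\AAA(\tau-\mu):\tau\in\cl,\ \mu\in\Sigma\}\setminus\{0\}
\end{equation*}
is a countable union of pieces with two properties. On each piece $(\Lambda y,y)$ is bounded away from zero, and for small $t$ each piece is covered by $O(t^{-n})$ balls of radius $t$ centred in it. If $\|\BB\|\leq M$ and $\BB$ vanishes somewhere on the piece, then $\|\BB y\|\leq Mt$ at one of the centres. This has probability $O(t^{N-n})$, which tends to zero with $t$. Taking the union over the pieces and over $M\in\mathbb N$, we see that, almost surely, $\CC\tau=\CC\mu$ implies $\AAA\tau=\AAA\mu$ for all $\tau\in\cl$ and $\mu\in\Sigma$. Now apply Theorem \ref{thm:local} with $\BB=\II$.
\end{proof}

\section{Proof of Theorem \ref{thm:eeg}}\label{app:eeg}
\begin{proof}
\textbf{Sufficiency.} Lemma \ref{lem:compact} applies to each component, and the proof of Theorem \ref{thm:recovery} is unchanged. It remains to verify \eqref{eq:N}. Let $\mu_n\in\Sigma$ converge to $\tau$, let $\mu\in\Sigma$, and suppose that $J=\tau-\mu$ is silent. As in the proof of Theorem \ref{thm:local}, $J$ and its potential $u$ are supported in a finite set $F$. We fix $z\in F$ and a cutoff $\chi$ as in that proof.

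For large $n$, the measure $\chi\mu_n$ has at most three atoms. They lie in a plane, and along a subsequence these planes converge to a plane $\{\ell=0\}$ through $z$. Hence $\ell\chi\tau=0$. Also $\ell\chi\mu=0$, so $\ell\chi J=0$. The product rule then gives
\begin{equation}\label{eq:planar}
    \ell^2\partial_i(\chi J)=0,\quad i=1,2,3 .
\end{equation}
Thus $\ell^2L(\chi u)=-\ell^2\nabla\cdot(\chi J)=0$, and $\chi u=0$ by Lemma \ref{lem:signature}(i). Since $z$ was arbitrary, $u=0$ and $\nabla\cdot J=0$.

In the EEG case, the atoms of $\chi\mu_n$ lie on a line, so $\ell\chi J=0$ for two orthogonal planes through $z$. In suitable coordinates with origin $z$, the polynomial $\widehat{\chi J}$ therefore depends on $\xi_1$ only. The identity $\xi\cdot\widehat{\chi J}(\xi_1)=0$ then gives $\chi J=0$. Hence $J=0$.

In the combined case, $-\Delta H=\nabla\times J$. The field $H$ is harmonic outside $F$ and vanishes on $O$, so it is supported in $F$. By \eqref{eq:planar}, $\ell^2\Delta(\chi H)=0$. Lemma \ref{lem:signature}(i), applied to the Laplacian and to each component, gives $\chi H=0$. Thus $H=0$ and $J=\nabla\times H=0$.

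\medskip\noindent
\textbf{Necessity.} We first check Lemma \ref{lem:sweep} for currents. With $\chi$ as in its proof, put
\begin{equation*}
    \nu=J-\sigma\nabla(\chi u)-\nabla\times\nabla\times(\chi V).
\end{equation*}
The first subtracted term has potential $\chi u$ and zero total current. The second has zero potential and magnetic field $\nabla\times(\chi V)$. Both are therefore silent for EEG and for MEG. Since $\nabla\times\nabla\times V=J-\sigma\nabla u$, the current $\nu$ is supported in $\supp\nabla\chi$. Interior regularity shows that it is smooth and that $\|\nu\|_{\MM^3}\leq c\|J\|_{H^{-j}}$.

For EEG data, we replace \eqref{eq:stencil} by the three dipoles
\begin{equation*}
    S_{z,r}=\frac1r\left[\mathbf e_1(\delta_{z+r\mathbf e_2}-\delta_z)-\mathbf e_2(\delta_{z+r\mathbf e_1}-\delta_z)\right],
\end{equation*}
and put $P\phi=\mathbf e_2\partial_1\phi-\mathbf e_1\partial_2\phi$. For combined data, we use the four dipoles
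\begin{equation*}
    S_{z,r}=\frac1r\,\sigma\sum_{i=1}^3\mathbf e_i(\delta_{z+r\mathbf e_i}-\delta_z),
\end{equation*}
and put $P\phi=-\sigma\nabla\phi$. In each case $Pv$ is silent whenever $\supp v\subset K$, and $S_{z,r}-P\delta_z=O(r)$ in $H^{-j}$ for large $j$. Moreover, $\int S_{z,r}\phi(z)\,dz$ consists of difference quotients of $\phi$ and converges uniformly to $P\phi$. Hence Lemma \ref{lem:stencil} holds with $P$ in place of $-L$.

Suppose that $\RR$ recovers all sums of at most $s_*+1$ dipoles. We repeat the proof of Theorem \ref{thm:nogo}, applying Baire's theorem to the maximum of the six functions $x\mapsto\RR(\pm\mathbf e_i\delta_x)$. This gives $\RR(P\phi)\leq\RR(0)$ for some non-zero $\phi\in C_c^\infty(D)$. Since $P\phi$ is silent and non-zero, the zero current is not recovered, which is a contradiction.
\end{proof}

\section{Proof of Theorem \ref{thm:cost}}\label{app:cost}
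\begin{proof}
Put $a=\sqrt\epsilon$, and let $\rho\leq1$. The constants below do not depend on $\rho$ or on the configuration.

\medskip\noindent
\textbf{Lower bound.} For $s=3$, insert a Dirac measure in \eqref{eq:condition}. Let $s\geq4$, $z\in D$ and $r=s\rho$. Let $\lambda_r$ be the uniform probability measure on the circle $|x-z|=r$, and let $\pi_r$ be the uniform probability measure on $s-1$ equidistant points of this circle. By the mean value property for $L$, the measure $\lambda_r-I_0(ar)\delta_z$ is silent, where $I_0$ is the modified Bessel function. Thus
\begin{equation*}
    \mu=\pi_r-I_0(ar)\delta_z\in\Sigma_s^\rho
\end{equation*}
has the same data as $\pi_r-\lambda_r$. The latter annihilates the polynomials of degree at most $s-2$, so $\|\pi_r-\lambda_r\|_X=O(r^{s-1})$. Lemma \ref{lem:sweep} yields $\nu$ with $\AAA\nu=\AAA\mu$ and $\|\nu\|_\MM\leq cr^{s-1}$. On the other hand, $\langle\mu,|x-z|^2\rangle=r^2$. If $\RR$ recovers $\mu$ and satisfies \eqref{eq:condition}, then
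\begin{equation*}
    c'r^2\leq\|\mu\|_X\leq\RR(\mu)\leq\RR(\nu)\leq c\kappa r^{s-1}.
\end{equation*}

\medskip\noindent
\textbf{Upper bound.} Testing against cutoff functions shows that the strengths are bounded on bounded subsets of $\Sigma_s^\rho$, for fixed $\rho$. This model is therefore closed in $X$, and \eqref{eq:N} holds because $\AAA$ is injective on finitely supported measures. By Theorem \ref{thm:recovery} and \eqref{eq:kappa}--\eqref{eq:upper}, it suffices to prove that
\begin{equation}\label{eq:goal}
    \|\mu\|_X\leq c\rho^{3-s}\|\AAA\mu\|\quad\mbox{for }\mu=\sum_{j=1}^nm_j\delta_{z_j}\in\Sigma_s^\rho .
\end{equation}
For $n\leq3$, this follows from Theorem \ref{thm:local} and \eqref{eq:kappa}. Let $4\leq n\leq s$, identify $\mathbb R^2$ with $\mathbb C$, and fix an open disc $\mathbb D\supset\overline\Omega$. If $Lh=0$ in $\mathbb D$, then Green's formula and interior estimates give
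\begin{equation}\label{eq:green}
    |\langle\mu,h\rangle|=\left|\int_{\partial\Omega}(\AAA\mu)\,\partial_{\mathbf n}h\right|\leq c\|\AAA\mu\|\sup_{\mathbb D}|h| .
\end{equation}

We construct a suitable $h$ by the similarity principle of Bers and Vekua \cite{Vek62}. Fix $j$, and let $F(z)=\theta\prod_{i\neq j}(z-z_i)$, where $|\theta|=1$ and $F(z_j)>0$. The Cauchy transform $\mathcal T$ is a right inverse of $\bar\partial$ and maps $L^\infty(\mathbb D)$ compactly into $C(\overline{\mathbb D})$. For $\psi\in C(\overline{\mathbb D})$, the function $g_\psi=\frac a2(\overline F/F)\exp(\overline\psi-\psi)$ has modulus $a/2$ almost everywhere. By Schauder's theorem, the equation
\begin{equation*}
    \psi=\mathcal Tg_\psi-(\mathcal Tg_\psi)(z_j)
\end{equation*}
has a solution, and $|\psi|\leq c$. The function $W=F\exp\psi$ satisfies $\bar\partial W=\frac a2\overline W$, and hence $\Delta W=a^2W$. Inserting $h=\operatorname{Re}W$ in \eqref{eq:green}, we obtain
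\begin{equation*}
    |m_j|\prod_{i\neq j}|z_j-z_i|\leq c\|\AAA\mu\| .
\end{equation*}
If $r_j$ is the second largest of the distances $|z_j-z_i|$, $i\neq j$, it follows that
\begin{equation}\label{eq:strength}
    |m_j|\,r_j^2\leq c\rho^{3-n}\|\AAA\mu\| .
\end{equation}

Number the atoms so that $r_1$ is the smallest of the $r_j$. Each closed disc with centre $z_j$ and radius $r_j$ contains at least $n-1$ of the $n$ atoms. Any two of these discs therefore meet, and $|z_j-z_1|\leq2r_j$.

Let $\|g\|_{H^k}\leq1$, and write $z-z_1=t_1+\mathrm it_2$. Choose $h$ in the span of $\cosh(at_1)$, $\sinh(at_1)$ and $\sinh(at_2)$, with the same value and gradient as $g$ at $z_1$. Then $Lh=0$, $\sup_{\mathbb D}|h|\leq c$ and $|g(z_j)-h(z_j)|\leq cr_j^2$. By \eqref{eq:green} and \eqref{eq:strength},
\begin{equation*}
    |\langle\mu,g\rangle|\leq|\langle\mu,h\rangle|+c\sum_j|m_j|\,r_j^2\leq c'\rho^{3-s}\|\AAA\mu\| .
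\end{equation*}
This proves \eqref{eq:goal}.
\end{proof}

\end{document}
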